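\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{booktabs}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\conv}{conv}

\title{\LARGE \bf Near-Minimal Peak Control with Prescribed Performance and Settling Time for Linear and Disconjugate Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A memoryless sliding-mode law is constructed for scalar systems of any order $n\ge2$ with known nominal dynamics and bounded matched disturbances. From every initial state in a prescribed-performance funnel, it keeps the error inside the funnel and brings the state exactly to zero by a prescribed time $T$. Suppose further that the dynamics have bounded gradients and input gain, and are either affine in the state or have disconjugate linearizations on $(0,T]$. Then, for any $\varepsilon>0$, one such law has, from every initial state, a peak input within $\varepsilon$ of the least peak that any causal controller designed for that state can guarantee. The comparison covers input levels that dominate the disturbance and, for a state-dependent input gain, preserve disconjugacy. In the nonlinear case, a zero-counting argument takes the place of convexity. The horizon restriction is sharp. For second-order plants with velocity-independent drift, state-independent gain and stiffness bounded by $\omega^2$, the result holds if $\omega T\le\pi$. If $\omega T>\pi$, there are such plants on which every memoryless law, understood in the Filippov sense, loses an arbitrarily large factor. The gain of the law is defined implicitly by an open-loop optimization problem.
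\end{abstract}

\section{Introduction}
Sliding-mode control rejects matched disturbances exactly, while prescribed-performance control (PPC) and funnel control confine the tracking error to a shrinking envelope \cite{BR,IRS}. Both guarantees depend on the actuator delivering the commanded input. A design is therefore also judged by how far its demand exceeds the input that the task itself requires.

Most input-constrained funnel designs give sufficient conditions on the actuator \cite{HIR,LT,MJ}, or relax the envelope during saturation \cite{Berger,Mu}. Dong, Guo and Berger \cite{DGB} compare a sufficient level with the true minimum for a perturbed double integrator in a fixed box, and obtain ratios of about seven to eight. Prescribed-time feedback \cite{Song} is available with bounded inputs for linear systems, under a sufficient condition on the deadline and without a funnel \cite{XZ}. Sliding-mode laws with optimality properties are known for integrator chains with constant uncertainty bounds and absent or fixed state constraints \cite{DF,IRF}.

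Our starting point is the hybrid-gain controller of Shivam, Kumari and Fontes \cite{SKF}. For second-order nonlinear systems, their Theorem~2 gives funnel invariance and exponential convergence. Their Proposition~2 certifies an actuator level that grows like $e^{M^2}$, where $M$ is the size of the transformed initial state. In their example this level is about $5\cdot10^8$, against a simulated peak of $7.08$. We replace exponential convergence by exact convergence at a prescribed time, at every order. Under a structural condition, which their example satisfies, we also lower the certified level to the least possible one, up to an arbitrary tolerance.

The construction combines several established ideas. The gain is a minimum-effort value \cite{Neustadt}, used as an implicit Lyapunov function in the manner of Korobov \cite{Korobov} and of the nested stable bridges in \cite{GKP}. The switching surface is located by minimizing this value along the input direction. This device is due to Botkin and Patsko, who obtained universal optimal strategies for \emph{linear} differential games with scalar control and terminal payoff \cite{Patsko}. Their work is the closest in method, and it relies on convex level sets, which need not exist for nonlinear drift. The contributions are the following.
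\begin{enumerate}
\item For nonlinear plants with bounded gradients and disconjugate linearizations, the sublevel sets of the gain are shown to meet each line parallel to the input direction in an interval (Lemma~\ref{lem:interval}).
\item For these plants, and for plants affine in the state, a single memoryless law meets the funnel and the deadline with a peak at most $\varepsilon$ above the optimum for each initial state (Theorem~\ref{th:main}). The optimum is taken over levels that dominate the disturbance and must lie in the range where disconjugacy holds.
\item Under the assumptions of \cite{SKF} alone, the funnel and the deadline are still met, and the same optimality holds for the net input $f+gu$ (Corollary~\ref{cor:all}).
\item For second-order plants with velocity-independent drift, state-independent gain and stiffness bound $\omega^2$, the exact threshold for such a result is $\omega T=\pi$ (Theorem~\ref{th:sharp}).
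\end{enumerate}

Section~\ref{sec:problem} defines the task and the optimal peak. Section~\ref{sec:design} contains the design and the proofs. Section~\ref{sec:study} revisits the example of \cite{SKF}, and Section~\ref{sec:conclusion} lists open questions.

\section{Problem Formulation}\label{sec:problem}
Let $n\ge2$. The plant is
\begin{equation}\label{eq:plant}
x^{(n)}=f(X,t)+g(X,t)u+d(t),
\end{equation}
where $X=(x,\dot x,\dots,x^{(n-1)})$ is the \emph{jet} of the scalar error $x$. Likewise, $Y$ and $Q$ denote the jets of functions $y$ and $q$. We write $X=(p,z)$ with $z=x^{(n-1)}$. Gradients are taken in $X$, and relations involving inputs or $n$th derivatives hold almost everywhere.

\begin{assumption}\label{as:basic}
The known functions $f,g$ are continuous and locally Lipschitz in $X$, and $g\ge g_{\min}>0$. The disturbance is measurable with $|d|\le D$, where $D\ge0$ is known. The state is measured.
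\end{assumption}

This is the setting of \cite{SKF}, with the sign of $g$ normalized. We also use the same envelope,
\begin{equation}
\rho(t)=(\rho_0-\rho_\infty)e^{-\lambda t}+\rho_\infty,
\end{equation}
with $\rho_0>\rho_\infty>0$ and $\lambda>0$. An initial state $X_0$ is \emph{admissible} if $|x(0)|<\rho_0$. For a deadline $T>0$, the task is
\begin{equation}\label{eq:task}
|x(t)|<\rho(t)\ \ (t\ge0),\qquad X(t)=0\ \ (t\ge T).
\end{equation}

A \emph{causal controller} for $X_0$ assigns to each disturbance a nonempty set of runs, that is, pairs $(u,X)$ solving \eqref{eq:plant} on $[0,\infty)$ from $X_0$. If two disturbances agree on $[0,t]$, each run for one must agree on $[0,t]$ with some run for the other. This includes dynamic and hybrid controllers, and controllers that measure $d(t)$. A level $U$ is \emph{attainable} if all runs of some causal controller satisfy \eqref{eq:task} and $|u|\le U$. The optimal peak is
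\begin{equation}\label{eq:Ustar}
U^*(X_0)=\inf\{U>D/g_{\min}:\ U\text{ is attainable}\}.
\end{equation}
Holding $X=0$ against $d\equiv\pm D$ shows that $U^*\ge U_\flat$, where
\begin{equation}
U_\flat=\max\Big\{\frac{D}{g_{\min}},\ \sup_{t\ge T}\frac{|f(0,t)|+D}{g(0,t)}\Big\}.
\end{equation}
The restriction $U>D/g_{\min}$ is the usual dominance condition of sliding-mode control. For $g\equiv g_{\min}$ it does not change the infimum.

The optimality results use two further assumptions.

\begin{assumption}\label{as:growth}
The gradients $\nabla f,\nabla g$ are continuous and bounded, and $g$ and $f(0,\cdot)$ are bounded.
\end{assumption}

Any function $y$ with $Y(0)=X_0$ and bounded $n$th derivative is followed exactly by the causal controller
\begin{equation}\label{eq:follow}
u=\big(y^{(n)}-f(Y,t)-d\big)/g(Y,t).
\end{equation}
Take for $y$ the Taylor polynomial of an admissible $X_0$ times a cutoff of short support. This shows that $U^*(X_0)<\infty$ under Assumption~\ref{as:growth}.

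A homogeneous linear equation of order $n$ is \emph{disconjugate} on an interval if no nontrivial solution has $n$ zeros there, counted with multiplicity.

\begin{assumption}\label{as:structure}
One of the following holds.

(a) $f$ is affine in $X$ and $g$ is independent of $X$. In this case put $\bar U=\infty$.

(b) There is $\bar U\in(0,\infty]$ such that $q^{(n)}=a(t)^\top Q$ is disconjugate on $[\tau,T]$ for every $\tau\in(0,T)$ and every bounded measurable $a$ with
\begin{equation}\label{eq:hull}
a(t)\in\conv\{(\nabla f+u\nabla g)(X,t):X\in\mathbb R^n,\ |u|<\bar U\}.
\end{equation}
\end{assumption}

\begin{remark}\label{rem:examples}
The cap $\bar U$ matters only if $g$ depends on the state. Classical criteria \cite{Coppel,Levin} give (b) in the following cases.
\begin{itemize}
\item Any $n$, if the coefficient of $q^{(i)}$ in \eqref{eq:hull} is bounded by $\ell_i$ and $\sum_{i<n}\ell_iT^{n-i}/(n-i)!<1$.
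\item $n=2$ and any $T$, if $\partial_xf\ge0$ and $\partial_xg=0$, with no further condition on the dependence on $\dot x$.
\item $n=2$, $g=g(t)$ and $f=f_0(x,t)-c\dot x$, if $\partial_xf_0\ge-\omega^2$ and $(\omega^2-c^2/4)T^2\le\pi^2$. This covers the damped pendulum, for every $T$ when $c\ge2\omega$.
\end{itemize}
\end{remark}

A \emph{memoryless law} is a measurable function of $(X,t)$ on the funnel that is locally bounded on each of the parts $0\le t<T$ and $t\ge T$. Closed-loop solutions are Filippov solutions \cite{Filippov}.

\emph{Control problem:} Given $T$ and $\varepsilon>0$, find one memoryless law, independent of $X_0$ and of the actuator limit, whose solutions satisfy \eqref{eq:task} with $|u|\le U^*(X_0)+\varepsilon$.

\section{Near-Minimal-Peak Controller Design}\label{sec:design}
We first construct the gain and the switching surface, and then analyze the closed loop. Assumptions~\ref{as:basic} and~\ref{as:growth} are in force in the first two subsections. The constant $C$ may change from line to line.

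\subsection{Inner envelopes and minimum-effort gain}
For a parameter $\eta\in(0,1)$, to be fixed in Lemma~\ref{lem:opt}, define
\begin{equation}
\rho_U(t)=\big(1-\eta e^{-U}(t/T)^n\big)\rho(t),\qquad 0\le t\le T.
\end{equation}
Let $U>D/g_{\min}$ and $0\le\tau<T$. A \emph{$U$-plan from $(X,\tau)$} is a function $y\in W^{n,\infty}[\tau,T]$ with $Y(\tau)=X$, $Y(T)=0$ and
\begin{equation}\label{eq:plan}
|y^{(n)}-f(Y,t)|\le Ug(Y,t)-D,\qquad |y|\le\rho_U .
\end{equation}
A $U$-plan is a $U'$-plan for all $U'\ge U$, and every tail of a $U$-plan is a $U$-plan. Gr\"onwall's inequality, applied backward from $T$, gives
\begin{equation}\label{eq:cone}
|Y(t)|\le C(1+U)(T-t).
\end{equation}
Put $U_0=U_\flat+\varepsilon/2$. For $|x|<\rho(\tau)$, the gain is
\begin{equation}\label{eq:gain}
G(X,\tau)=\min\{U\ge U_0:\ \exists\,U\text{-plan from }(X,\tau)\}.
\end{equation}
The set is nonempty, since a cut-off Taylor polynomial is a $U$-plan for large $U$. The minimum is attained: along a minimizing sequence, a subsequence of the jets converges uniformly, the $n$th derivatives converge weakly-$*$, and \eqref{eq:plan} passes to the limit.

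\begin{lemma}\label{lem:lip}
The gain is locally Lipschitz on
\[
\mathcal D=\{(X,t):0<t<T,\ |x|<\rho(t)\},
\]
and upper semicontinuous at $(X_0,0)$ for admissible $X_0$.
\end{lemma}
\begin{proof}
Fix $(X^\circ,\tau^\circ)\in\mathcal D$. Let $(X,\tau)$ and $(X',\tau')$ be near this point, and put $\delta=|X-X'|+|\tau-\tau'|$. Suppose that $U:=G(X,\tau)\le G(X^\circ,\tau^\circ)+1$, and take a $U$-plan $y$ from $(X,\tau)$. If $\tau'<\tau$, extend it backward by $y^{(n)}=f(Y,t)$. Then $|X'-Y(\tau')|\le C\delta$.

Add to $y$ the polynomial of degree less than $2n$ whose jet is $X'-Y(\tau')$ at $\tau'$ and zero at $T$. The sum has the boundary values of a plan from $(X',\tau')$, and it violates each inequality in \eqref{eq:plan} by at most $C\delta$. Raising $U$ by $s\le1$ relaxes the first inequality by at least $g_{\min}s$ and the second by at least $st^n/C$. Since $t$ is bounded away from zero, for small $\delta$ we obtain
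\begin{equation}\label{eq:lip}
G(X',\tau')\le G(X,\tau)+C\delta .
\end{equation}
Taking $(X,\tau)=(X^\circ,\tau^\circ)$ shows that $G\le G(X^\circ,\tau^\circ)+1$ nearby. Hence \eqref{eq:lip} holds for all nearby pairs.

If $(X,\tau)=(X_0,0)$, the plan satisfies $|y|\le\rho_U-r$ on $[0,r]$ for some $r>0$. For small $\delta$ the envelope needs relaxing only on $[r,T]$, so \eqref{eq:lip} holds again.
\end{proof}

\begin{lemma}\label{lem:opt}
For all sufficiently small $\eta$,
\begin{equation}\label{eq:opt}
G(X_0,0)\le U^*(X_0)+\varepsilon/2\quad\text{for every admissible }X_0 .
\end{equation}
\end{lemma}
\begin{proof}
Take an attainable level $U>D/g_{\min}$ with $U<U^*(X_0)+\varepsilon/4$, and a controller attaining it. For $h>0$, causality allows us to construct, one interval of length $h$ at a time, a disturbance $d_h$ and a run $(u_h,X_h)$ such that $d_h=0$ on $[0,h)$ and
\[
d_h(t)=-(D/U)\,u_h(t-h),\qquad h\le t\le T .
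\]
The $X_h$ are uniformly Lipschitz on $[0,T]$. Along some sequence $h\to0$, we have $X_h\to Y$ uniformly and $u_h\to Uv$ weakly-$*$, with $|v|\le1$. Then $d_h\to-Dv$ weakly-$*$, and so
\begin{equation}\label{eq:limit}
y^{(n)}=f(Y,t)+(Ug(Y,t)-D)v,\qquad |y|\le\rho,
\end{equation}
with $Y(0)=X_0$ and $Y(T)=0$.

In supremum norms, \eqref{eq:limit} gives $\|y^{(n)}\|\le C(1+U+\|Y\|)$. The interpolation inequality $\|Y\|\le\kappa\|y^{(n)}\|+C_\kappa\|y\|$, valid for every $\kappa>0$, then yields
\begin{equation}\label{eq:apriori}
\|Y\|+\|y^{(n)}\|\le C(1+U),
\end{equation}
with $C$ independent of $X_0$ and $U$.

Put $U'=U+\varepsilon/4$ and $\tilde y=(1-\eta e^{-U'}(t/T)^n)y$. This function has the same jets as $y$ at $0$ and $T$, and $|\tilde y|\le\rho_{U'}$. By \eqref{eq:apriori}, its derivatives up to order $n$ differ from those of $y$ by at most $C\eta e^{-U}(1+U)$. Therefore
\[
|\tilde y^{(n)}-f(\tilde Y,t)|\le Ug(\tilde Y,t)-D+C\eta e^{-U}(1+U)^2 .
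\]
As $e^{-U}(1+U)^2$ is bounded, the last term is at most $g_{\min}\varepsilon/4$ for all $U$ once $\eta$ is small. Then $\tilde y$ is a $U'$-plan. Since $U^*(X_0)+\varepsilon/2\ge\max\{U',U_0\}$, inequality \eqref{eq:opt} follows.
\end{proof}

We fix such an $\eta$ from now on.

\subsection{Switching surface}
The aim is to show that $G$ is unimodal in $z$. The difference of two plans solves a linear equation whose coefficients depend on both plans. The next lemma shows that, under disconjugacy, the sign patterns of such solutions do not depend on the coefficients.

Fix a grid $0<\tau=t_0<\dots<t_N=T$, and call $(t_{j-1},t_j)$ cell $j$. Let $a$ be bounded and measurable, with $Lq:=q^{(n)}-a^\top Q$ disconjugate on $[\tau,T]$. Let $b$ be positive and continuous. For $c=(c_0,\dots,c_N)$, let $q$ solve
\[
Lq=b\,c_j\ \text{ on cell }j,\qquad Q(\tau)=(0,\dots,0,c_0),
\]
and define the matrix $M=M_{a,b}$ by
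\begin{equation}
Mc=\big(c;\ q(t_1),\dots,q(t_{N-1});\ Q(T)\big).
\end{equation}
A set $Z$ of rows is \emph{terminal} if it contains the last $n$ rows, and $M_Z$ is the corresponding submatrix. The \emph{sign pattern} of a vector records which entries are positive, zero and negative.

We use two classical facts. The first is P\'olya's factorization \cite[Ch.~3]{Coppel}, which holds for integrable coefficients \cite{Levin}. For a disconjugate $L$ on a compact interval, there are positive continuous functions $\gamma_i$ and expressions $q_0,\dots,q_{n-1}$ such that
\begin{equation}\label{eq:polya}
\dot q_i=\gamma_iq_{i+1}\quad(0\le i<n),\qquad q_n:=Lq .
\end{equation}
Here $q_i$, for $i<n$, is a linear combination of $q,\dots,q^{(i)}$ with absolutely continuous coefficients, and $q_0$ is $q$ times a positive function. The second fact \cite{Rockafellar} is that every vector $\xi$ in a subspace of $\mathbb R^m$ is a sum of minimal-support vectors of that subspace whose nonzero entries agree in sign with those of $\xi$.

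\begin{lemma}\label{lem:sign}
(i) For terminal $Z$, the rank of $M_Z$ is independent of $(a,b)$.

(ii) Let $M(r)$, $0\le r\le1$, be a continuous path of such matrices. If the last $n$ entries of $M(1)c$ vanish, then some $M(0)\tilde c$ has the same sign pattern as $M(1)c$.
\end{lemma}
\begin{proof}
(i) The argument is of Schoenberg--Whitney type \cite{Karlin}. Let $J$ be the set of $j$ for which the row $c_j$ is not in $Z$, and $I$ the set of $i$ for which the row $q(t_i)$ is in $Z$. We claim that $\ker M_Z\ne\{0\}$ if and only if, for some $0\le\alpha\le\beta\le N$,
\begin{equation}\label{eq:count}
|J\cap[\alpha,\beta]|>n+|I\cap[\alpha,\beta-1]| .
\end{equation}

Suppose \eqref{eq:count} holds. By counting equations, some $c\ne0$ supported in $J\cap[\alpha,\beta]$ gives $Q(t_\beta)=0$ and $q(t_i)=0$ for $i\in I\cap[\alpha,\beta-1]$. This $q$ also vanishes at $t_i$ for $i<\alpha$, and on $[t_\beta,T]$. Hence $c\in\ker M_Z$.

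Conversely, let $0\ne c\in\ker M_Z$, so that $q\not\equiv0$. Take a maximal block of consecutive cells $\alpha,\dots,\beta$ on none of which $q$ vanishes identically. Then $Q(t_\beta)=0$. Also $Q(t_{\alpha-1})=0$, except when $\alpha=1$ and $c_0\ne0$. In that exceptional case only the last entry of $Q(t_{\alpha-1})$ is nonzero.

Let $s=|I\cap[\alpha,\beta-1]|$. The $s$ corresponding grid points divide the block into $s+1$ intervals. On each, $q_0$ vanishes at both ends but not identically, so $q_1$ takes both signs. Thus $q_1$ has at least $s+1$ sign changes. By \eqref{eq:polya}, $q_{i+1}$ has at least one more sign change than $q_i$ if $q_i$ vanishes at both ends of the block. It has at least as many if $q_i$ vanishes at the right end. So $Lq$ has at least $s+n$ sign changes, or $s+n-1$ in the exceptional case.

On cell $j$, $Lq$ has the sign of $c_j$. Hence at least $s+n+1$ of $c_\alpha,\dots,c_\beta$ are nonzero, where in the exceptional case we replace $\alpha$ by $0$ and count $c_0$. This gives \eqref{eq:count} and proves the claim.

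Condition \eqref{eq:count} does not involve $(a,b)$. Since $M$ is injective, $\dim\ker M_Z$ is the least number of rows whose addition to $Z$ makes the kernel trivial. It is therefore independent of $(a,b)$.

(ii) Let $S_r$ be the space of vectors in the range of $M(r)$ whose last $n$ entries vanish. By (i), the subspace of $S_r$ supported in a given set of coordinates has dimension independent of $r$. So all $S_r$ have the same minimal supports. For a minimal support this subspace is a line, and all its nonzero vectors have exactly that support. The line is continuous in $r$, being the image under $M(r)$ of the kernel of a constant-rank matrix. Its two opposite sign patterns are therefore constant in $r$.

Write $M(1)c$ as a sum of minimal-support vectors of $S_1$ that agree with it in sign. Replace each by a vector of $S_0$ with the same sign pattern. The new sum has the required pattern.
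\end{proof}

\begin{lemma}\label{lem:interval}
Let Assumption~\ref{as:structure} hold, and let $0<\tau<T$ and $z^-<z<z^+$. If $G(p,z^\pm,\tau)\le U<\bar U$, then $G(p,z,\tau)\le U$.
\end{lemma}
\begin{proof}
In case (a), convex combinations of $U$-plans are $U$-plans. In case (b), fix $U<U'<U''<\bar U$ and a uniform grid with $N$ cells. Put
\[
F(Y,v,t)=f(Y,t)+(U'g(Y,t)-D)v .
\]
Let $\mathcal O$ be the open convex set of all $c$ with $U'|c_j|<\bar U$ for $j\ge1$. For $c\in\mathcal O$, let $y_c$ solve $y^{(n)}=F(Y,c_j,t)$ on cell $j$, with $Y(\tau)=(p,c_0)$. Define
\[
\Phi(c)=\big(c;\ y_c(t_1),\dots,y_c(t_{N-1});\ Y_c(T)\big).
\]
Let $\mathcal S\subset\mathcal O$ be the compact set on which
\begin{equation}\label{eq:box}
\begin{gathered}
z^-\le c_0\le z^+,\qquad |c_j|\le1\ \ (j\ge1),\\
|y_c(t_i)|\le\rho_{U'}(t_i)\ \ (0<i<N),\qquad Y_c(T)=0 .
\end{gathered}
\end{equation}
These conditions confine each coordinate of $\Phi(c)$ to an interval.

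\emph{Step 1: $\mathcal S$ is connected.} This property is analogous to the one defining monotone maps in \cite{BGV}. Subtracting the equations for $y_{c'}$ and $y_c$ gives
\[
\Phi(c')-\Phi(c)=M(c,c')(c'-c),
\]
where $M(c,c')=M_{a,b}$, with $b=U'g(Y_{c'},t)-D>0$ and, on cell $j$,
\[
a=\int_0^1\nabla F\big(Y_c+r(Y_{c'}-Y_c),c_j,t\big)\,dr .
\]
This $a$ satisfies \eqref{eq:hull}. The matrix $M(c,c')$ is continuous in $(c,c')$, so $\Phi$ is $C^1$ with Jacobian $M(c,c)$.

Suppose $\mathcal S$ is the union of two disjoint nonempty compact sets. Choose $c$ in the first and $c'$ in the second so as to minimize the $\ell^1$ norm of $\Delta=\Phi(c')-\Phi(c)$. Then $\Delta\ne0$, and its set $Z$ of zero entries is terminal. Apply Lemma~\ref{lem:sign}(ii) to the path $M(c,c+r(c'-c))$. It gives $\tilde c$ such that $M(c,c)\tilde c$ has the sign pattern of $\Delta$.

By Lemma~\ref{lem:sign}(i), the map $\Phi_Z$ has constant rank on $\mathcal O$. Its level set through $c$ is thus a $C^1$ manifold, whose tangent space $\ker M(c,c)_Z$ contains $\tilde c$. Move a short distance from $c$ along a curve in this manifold with initial velocity $\tilde c$. The coordinates of $\Phi$ in $Z$ stay fixed. Every other coordinate moves strictly between its values at $c$ and at $c'$. The new point therefore satisfies \eqref{eq:box}. Being close to $c$, it lies in the first set, and its image is closer to $\Phi(c')$. This contradicts minimality.

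\emph{Step 2: for large $N$, $\mathcal S$ contains points with $c_0=z^-$ and with $c_0=z^+$.} Fix one of the two signs, and let $y$ be a $U$-plan from $(p,z^\pm,\tau)$. For $\theta\in\mathbb R^n$, let $y^\theta$ be $y$ plus the polynomial of degree less than $2n$ with jet $0$ at $\tau$ and jet $\theta$ at $T$. Define $v^\theta$ by $(y^\theta)^{(n)}=F(Y^\theta,v^\theta,t)$. Since $U'>U$ and $\tau>0$, there is $r>0$ such that
\[
|v^\theta|\le1,\qquad |y^\theta|\le\rho_{U'}-r\qquad\text{for }|\theta|\le r .
\]
Let $c(\theta)$ consist of $z^\pm$ and the cell averages of $v^\theta$. The map $\theta\mapsto v^\theta$ is continuous into $L^1$, so the ball $|\theta|\le r$ has compact image. Hence the cell averages converge to $v^\theta$ in $L^1$ as $N\to\infty$, uniformly on the ball. By Gr\"onwall's inequality, $Y_{c(\theta)}\to Y^\theta$ uniformly in $t$ and $\theta$.

For large $N$, the continuous map $\theta\mapsto\theta-Y_{c(\theta)}(T)$ therefore sends the ball into itself, and $|y_{c(\theta)}|\le\rho_{U'}$. At a Brouwer fixed point we have $Y_{c(\theta)}(T)=0$, so $c(\theta)\in\mathcal S$.

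\emph{Step 3.} By Steps 1 and 2, for large $N$ some $c\in\mathcal S$ has $c_0=z$. The derivative $\dot y_c$ is bounded independently of $N$. Hence $|y_c|\le\rho_{U'}+C/N\le\rho_{U''}$ on $[\tau,T]$ for large $N$, and $y_c$ is a $U''$-plan from $(p,z,\tau)$. Letting $U''\downarrow U$ completes the proof.
\end{proof}

For $0<t<T$ and $|x|<\rho(t)$, define
\begin{equation}
W(p,t)=\min_z G(p,z,t).
\end{equation}
By \eqref{eq:cone} and Lemma~\ref{lem:lip}, minimizers exist and are locally bounded, and $W$ is locally Lipschitz. The smallest and largest minimizers $\phi^\mp(p,t)$ are semicontinuous, hence measurable. Choose $k\in\mathbb R^{n-1}$ such that $x^{(n-1)}+k^\top p=0$ is asymptotically stable, and set
\begin{equation}\label{eq:surface}
\phi(p,t)=\min\{\max\{-k^\top p,\phi^-\},\phi^+\}.
\end{equation}
By Lemma~\ref{lem:interval}, $\phi$ is a minimizer wherever $W<\bar U$.

\subsection{Systems of arbitrary order}
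Extend the definitions by $G=U_0$ and $\phi=-k^\top p$ for $t\ge T$. The control law is
\begin{equation}\label{eq:law}
u=-G(X,t)\,\sgn\big(z-\phi(p,t)\big).
\end{equation}
Its value at the single instant $t=0$ is immaterial.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:basic}--\ref{as:structure} hold. Let $X_0$ be admissible with $U^*(X_0)+\varepsilon\le\bar U$, which is no restriction if $\bar U=\infty$. Then, for every disturbance, the closed loop \eqref{eq:plant}, \eqref{eq:law} has a solution from $X_0$. Every such solution extends to $[0,\infty)$, satisfies \eqref{eq:task}, and obeys
\begin{equation}\label{eq:peak}
|u(t)|\le G(X(t),t)<U^*(X_0)+\varepsilon .
\end{equation}
The same holds if \eqref{eq:law} is saturated at any level $u_{\max}\ge U^*(X_0)+\varepsilon$.
\end{theorem}
\begin{proof}
Put $U_1=U^*(X_0)+\varepsilon/2$. By Lemma~\ref{lem:lip} the law is bounded near $(X_0,0)$, so local solutions exist. Consider one on a maximal interval $(0,t_1)$, $t_1\le T$, on which it lies in $\mathcal D$. The functions
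\[
m(t)=G(X(t),t),\qquad \mu(t)=W(p(t),t)
\]
are locally Lipschitz there. Continuity of $G$ gives $|u|\le m$. We show that $\dot m\le0$ almost everywhere on $\{m<\bar U\}$.

Fix $t$ in this set at which $m,\mu,X$ are differentiable, the closed-loop inclusion holds and $|d(t)|\le D$. Let $Y=(\hat p,\hat z)$ be the jet of an $m(t)$-plan from $(X(t),t)$. As $h\downarrow0$,
\begin{equation}\label{eq:compare}
\begin{gathered}
G(Y(t+h),t+h)\le m(t),\\
|p(t+h)-\hat p(t+h)|=O(h^2).
\end{gathered}
\end{equation}
The first relation holds because tails of plans are plans. The second holds because the derivatives of $p$ and $\hat p$ are components of $X$ and $Y$, which are Lipschitz and agree at $t$.

\emph{Case $m(t)=\mu(t)$.} By \eqref{eq:compare},
\[
\mu(t+h)\le W(\hat p(t+h),t+h)+O(h^2)\le\mu(t)+O(h^2),
\]
so $\dot\mu(t)\le0$. The nonnegative function $m-\mu$ vanishes at $t$, so $\dot m(t)=\dot\mu(t)\le0$. This holds whatever input is applied, and it covers all sliding motions.

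\emph{Case $m(t)>\mu(t)$.} Put $z_0=\phi(p(t),t)$. Then $z(t)\ne z_0$. We treat $z(t)>z_0$, the other case being symmetric. All $(p',z',t')$ near $(X(t),t)$ satisfy
\[
z'>z_0,\qquad G(p',z_0,t')<G(p',z',t')<\bar U .
\]
By Lemma~\ref{lem:interval}, no minimizer of $G(p',\cdot,t')$ lies in $[z',\infty)$. Hence $z'>\phi(p',t')$ throughout this neighborhood, and the same lemma shows that $G$ is nondecreasing in $z'$ there. In particular $u(t)=-m(t)$, and
\[
\dot z(t)\le f(X(t),t)-m(t)g(X(t),t)+D=:A .
\]
By \eqref{eq:plan} and continuity, $\hat z(t+h)\ge z(t)+Ah+o(h)$. Thus $z(t+h)\le\hat z(t+h)+o(h)$. Monotonicity, Lipschitz continuity and \eqref{eq:compare} give
\[
m(t+h)\le G(Y(t+h),t+h)+o(h)\le m(t)+o(h),
\]
so again $\dot m(t)\le0$.

Lemmas~\ref{lem:lip} and~\ref{lem:opt} give $\limsup_{t\downarrow0}m(t)\le U_1<\bar U$. Hence $m$ is nonincreasing and $m\le U_1$ on $(0,t_1)$. A $U_1$-plan thus starts from each point of the solution, so
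\begin{equation}
|x(t)|\le\rho_{U_1}(t)<\rho(t),\quad |X(t)|\le C(1+U_1)(T-t).
\end{equation}
The solution can neither reach the funnel boundary nor escape to infinity. Therefore $t_1=T$, and $X(t)\to0$ as $t\uparrow T$.

For $t\ge T$, let $\sigma=z+k^\top p$. Where $\sigma\ne0$, the definition of $U_0$ gives
\[
\tfrac{d}{dt}|\sigma|\le-U_0g+|f|+D+|k^\top\dot p|\le-\tfrac12g_{\min}\varepsilon+C|X| .
\]
Since $X(T)=0$, we have $\sigma=0$ as long as $X$ stays in a fixed small ball. There $x$ solves $x^{(n-1)}+k^\top p=0$ with zero initial data. So $X\equiv0$ on $[T,\infty)$, where $G=U_0\le U_1$. This proves \eqref{eq:task} and \eqref{eq:peak}.

The saturated law agrees with \eqref{eq:law} for $t\ge T$ and on the open subset $\{G<u_{\max}\}$ of $\mathcal D$. Since $U_1<u_{\max}$, the same proof applies with $\min\{\bar U,u_{\max}\}$ in place of $\bar U$.
\end{proof}

\begin{remark}
Let $\bar U=\infty$ and $u_{\max}-\varepsilon>D/g_{\min}$. The saturated law then succeeds from every state from which any causal controller succeeds with the limit $u_{\max}-\varepsilon$. The same law serves all such limits. Its gain must be evaluated from \eqref{eq:gain}, which in case (a) is a convex feasibility problem for each $U$. For fixed $X\ne0$ the gain is unbounded as $t\uparrow T$, and no robustness to measurement noise is claimed.
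\end{remark}

Cancelling the nominal dynamics, as is done in \cite{SKF}, removes Assumptions~\ref{as:growth} and~\ref{as:structure}.

\begin{corollary}\label{cor:all}
Under Assumption~\ref{as:basic} alone, for any $T,\varepsilon>0$ there is a memoryless law all of whose solutions from admissible states satisfy \eqref{eq:task}. Along them, $|f+gu|$ exceeds by at most $\varepsilon$ the infimum of the bounds on $|f+gu|$ that causal controllers achieving \eqref{eq:task} from the same state can guarantee.
\end{corollary}
\begin{proof}
The substitution $w=f+gu$ identifies the causal controllers of \eqref{eq:plant} with those of $x^{(n)}=w+d$. As $f$ and $g$ are continuous, it also preserves Filippov solutions. Apply Theorem~\ref{th:main}, case (a), to this chain, and set $u=(w-f)/g$.
\end{proof}

The next result bounds $U^*$ explicitly, and shows that for linear plants a long deadline costs little. Let $U^*_\infty$ be defined as in \eqref{eq:Ustar}, but with funnel invariance as the only requirement. We use the functions
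\[
\psi(r)=(1-r^n)^n,\qquad \chi(r)=r(1-r)^2\qquad(0\le r\le1),
\]
both extended by zero for $r>1$. Note that $\chi(0)=0$, $\chi'(0)=1$, $0\le\chi<1$ and $|\chi''|\le4$.

\begin{prop}[Size of the optimal peak]\label{prop:size}
Let Assumptions~\ref{as:basic} and~\ref{as:growth} hold, and let $X_0$ be admissible.

(i) If $n=2$ and $\zeta=\dot x(0)-x(0)\dot\rho(0)/\rho_0$, then, with $C$ independent of $X_0$,
\begin{equation}\label{eq:quadratic}
U^*(X_0)\le C\Big(1+\frac{\zeta^2}{\rho_0-|x(0)|}\Big).
\end{equation}

(ii) If $f=a(t)^\top X$, $g$ is constant and $T\ge1$, then, with $C$ independent of $X_0$ and $T$,
\begin{equation}
U^*_\infty\le U^*\le U^*_\infty+C(1+U^*_\infty)/T .
\end{equation}
\end{prop}
\begin{proof}
(i) Put $\theta=x(0)/\rho_0$ and $h=\min\{T,\rho_\infty(1-|\theta|)/|\zeta|\}$, with $h=T$ if $\zeta=0$. The function
\[
y=\theta\rho(t)\psi(t/T)+\zeta h\chi(t/h)
\]
has initial jet $X_0$ and satisfies \eqref{eq:task}. Moreover $|Y|\le C(1+|\zeta|)$ and $|\ddot y|\le C+4|\zeta|/h$. Since $|\zeta|\le1+\zeta^2$, the controller \eqref{eq:follow} gives \eqref{eq:quadratic}.

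(ii) The first inequality is immediate. Let $U>D/g_{\min}$ suffice for funnel invariance. The first part of the proof of Lemma~\ref{lem:opt} gives $y$ on $[0,T]$ with $Y(0)=X_0$ and \eqref{eq:limit}. Interpolation on unit intervals gives \eqref{eq:apriori} with $C$ independent of $T$. The function $\tilde y=\psi(t/T)y$ has initial jet $X_0$, and it satisfies \eqref{eq:task} because $0\le\psi(r)<1$ for $r>0$. By Leibniz' rule,
\[
|\tilde y^{(n)}-a^\top\tilde Y|\le Ug-D+C(1+U)/T .
\]
Apply \eqref{eq:follow} and take the infimum over $U$.
\end{proof}

For $n=2$, the bound \eqref{eq:peak} thus grows at most quadratically in the initial velocity. The bound in \cite{SKF} grows exponentially in its square.

\subsection{Sharpness for second-order systems}
Topological obstructions to memoryless discontinuous feedback are well known \cite{Ryan,SMTT}. Here one appears as soon as the disconjugacy horizon is exceeded.

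\begin{theorem}\label{th:sharp}
Fix $\rho$, $T$ and $\omega>0$. Consider the plants
\[
\ddot x=f(x,t)+g(t)u+d,\qquad |\partial_xf|\le\omega^2,
\]
that satisfy Assumptions~\ref{as:basic} and~\ref{as:growth}.

(i) If $\omega T\le\pi$, Theorem~\ref{th:main} applies to all of them with $\bar U=\infty$.

(ii) If $\omega T>\pi$, then for every $K\ge1$ there are such a plant, with $D=0$, and a segment of admissible states on which $U^*\le1$, with the following property. Under no memoryless law do all solutions from the segment satisfy \eqref{eq:task} with $|u|\le K$.
\end{theorem}
\begin{proof}
(i) By Sturm's comparison theorem, zeros of a nontrivial solution of $\ddot q=a(t)q$ with $|a|\le\omega^2$ are at least $\pi/\omega$ apart. Since $T-\tau<\pi/\omega$, Assumption~\ref{as:structure}(b) holds.

(ii) \emph{The plant.} Put $\nu=\pi/T<\omega$, $\bar v=\nu\rho_\infty/4$, $\delta=\bar v/(20K)$ and $x_v(t)=(v/\nu)\sin\nu t$. Choose a smooth $\Gamma(x,t)\ge0$ with compact support in the open set
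\[
\{(x_v(t),t):\ |v-\bar v|<\delta,\ 0<t<T\},
\]
such that $\Gamma(\bar v/\nu,T/2)>0$ and $|\partial_x\Gamma|\le\omega^2-\nu^2$. Let $f=-\nu^2x+\Gamma$. For $|v-\bar v|\ge\delta$, the function $x_v$ solves $\ddot x=f$. The solution $\hat x$ of $\ddot x=f$ from $(0,\bar v)$ satisfies
\begin{equation}\label{eq:miss}
\hat x(T)=\frac1\nu\int_0^T\sin(\nu(T-t))\,\Gamma(\hat x(t),t)\,dt>0 .
\end{equation}
Indeed, otherwise $\Gamma$ would vanish along $\hat x$, forcing $\hat x=x_{\bar v}$, which passes through $(\bar v/\nu,T/2)$.

For small $h>0$, let $g$ equal $5\delta/h$ on $[0,h]$, $h$ on $[2h,T-2h]$ and $10\bar v/h$ on $[T-h,\infty)$, and interpolate linearly in between. The segment is $\{(0,v):0\le v\le2\bar v\}$.

\emph{Level one is attainable.} Given $v$, choose $v'\in[0,2\bar v]$ with $|v-v'|\le\delta\le|v'-\bar v|$. On $[0,T]$ put
\[
y=x_{v'}+(v-v')h\chi(t/h)-v'h\chi((T-t)/h),
\]
and extend $y$ by zero. Then $Y(0)=(0,v)$, $Y(T)=0$ and $|y|\le\rho_\infty/2+O(h)<\rho$. On $[h,T-h]$ we have $\ddot y=f$. For small $h$, $\Gamma$ vanishes on the two end intervals, and there $|\ddot y-f|$ is at most $5\delta/h$ and $10\bar v/h$, respectively. So \eqref{eq:follow} gives $|u|\le1$.

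\emph{Memoryless laws fail.} Suppose all solutions from the segment under some law satisfy \eqref{eq:task} with $|u|\le K$. Since $\int_0^Tg$ is bounded as $h\to0$, these solutions are bounded on $[0,T]$ independently of $h$ and of the law. The error terms below are therefore uniform over all such laws. As $K\int_0^{2h}g\le\bar v/2$,
\[
x(2h)=O(h),\qquad |\dot x(2h)-v|\le\bar v/2+O(h).
\]
Thus $\dot x(2h)<\bar v$ for $v=0$, and $\dot x(2h)>\bar v$ for $v=2\bar v$.

We use Kneser's theorem for Filippov inclusions \cite[\S\S7--8]{Filippov}: if all solutions from a compact connected set exist on a compact time interval, their values at its endpoint form a connected set. So some solution has $\dot x(2h)=\bar v$. On $[2h,T-2h]$ its forcing is at most $Kh$, so it stays within $O(h)$ of $\hat x$. Its velocity is bounded on $[T-2h,T]$, whence $x(T)=\hat x(T)+O(h)$. For small $h$, \eqref{eq:miss} contradicts \eqref{eq:task}.
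\end{proof}

\section{Case Study}\label{sec:study}
The second-order example of \cite{SKF} is
\[
Lx:=\ddot x+0.6\dot x+4x=u+d,\quad \rho=2.15e^{-1.4t}+0.35,
\]
with $D=0.25$. It falls under Assumption~\ref{as:structure}(a). The bounds below are analytical, and no simulation is involved.

For $X_0=(2,-0.3)$, take $y=(2+4.1t)e^{-2.2t}>0$. Bounding the exponentials below by their quadratic Taylor polynomials gives
\[
e^{2.2t}(\rho-y)\ge0.5-1.61t+1.535t^2>0 .
\]
Also $Ly=(30.832t-0.54)e^{-2.2t}$, so $|Ly|\le30.832/(2.2e)<5.16$. By \eqref{eq:follow}, $U^*_\infty<5.41$.

For $X_0=(2.3,-0.3)$, take $y=(2.3+7.52t)e^{-3.4t}>0$. In the same way,
\[
e^{3.4t}(\rho-y)\ge0.2-2.03t+6.323t^2>0 .
\]
Here $Ly=(101.6704t-15.528)e^{-3.4t}$, so $|Ly|\le15.528$ and $U^*_\infty<15.78$.

Take $\varepsilon=0.05$ and a sufficiently long deadline. By Theorem~\ref{th:main} and Proposition~\ref{prop:size}(ii), one law then achieves both bounds in the last column of Table~\ref{tab:peak}. They hold for every disturbance with $|d|\le0.25$, together with exact finite-time convergence. They are also below the peaks that \cite{SKF} reports for a single sinusoidal disturbance.

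\begin{table}[ht]
\centering
\caption{Peak input in the second-order example of \cite{SKF}.}
\label{tab:peak}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{lccc}
\toprule
$X_0$ & Certified in \cite{SKF} & Simulated in \cite{SKF} & Certified here\\
\midrule
$(2,-0.3)$ & $\approx5\cdot10^{8}$ & $7.08$ & $<5.5$\\
$(2.3,-0.3)$ & $\approx4\cdot10^{11}$ & $231$ & $<16$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:conclusion}
For known scalar plants of any order $n\ge2$ with bounded matched disturbances, a memoryless sliding-mode law enforces a performance funnel together with exact convergence by a prescribed time. Under Assumptions~\ref{as:growth} and~\ref{as:structure}, and for levels between $D/g_{\min}$ and $\bar U$, its peak input is within any chosen tolerance of the optimum at all initial states simultaneously. In that setting, memory, disturbance measurement and retuning for the initial state cannot lower the guaranteed peak by more than this tolerance. For the second-order class of Theorem~\ref{th:sharp}, the conclusion holds for all plants exactly when $\omega T\le\pi$. Efficient approximation of the gain, measurement noise and multi-input plants remain open.

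\end{document}
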